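\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\OJ}{\mathrm{O}_J}
\newcommand{\iSt}{\mathrm{iSt}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\title{A lower bound for Riemannian gradient descent\\
on the nearest $J$-orthogonal matrix problem}
\author{Claude}
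\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $\|X-B\|_F^2$ subject to $X^TJX=J$, where
$J=\diag(I_p,-I_m)$. For $m=0$, the cost grows quadratically away from the
solution set. For $p\ge m\ge 8$, we construct a matrix $B$ of spectral norm at
most $10$ for which one of the global minimizers is isolated and has growth
order exactly $d=2^{\lfloor (m+4)/6\rfloor}$. We then analyze the Riemannian
gradient descent method of Tiep and Son, with nonmonotonicity parameter
$\alpha<1$ and with any metric and retraction. From a set of initial guesses
that has density one at this minimizer, the error after $j$ steps is of exact
order $j^{-1/(d-2)}$. For $100\times100$ matrices, this is $j^{-1/510}$. A lower
bound of the same kind holds, from particular initial guesses, for every
feasible method that satisfies a sufficient decrease condition. The rate also
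occurs for a weighted least squares problem on every indefinite Stiefel manifold
whose matrix $J$ has at least eight eigenvalues of each sign.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fitting a matrix to data under a quadratic constraint leads to the problem
\begin{equation}\label{eq:LS}
\min_{X\in\R^{n\times k}}\|GX-B\|_F^2\quad\text{s.t.}\quad X^TAX=J,
\end{equation}
in which $A$ and $J$ are symmetric, $A$ is nonsingular, and $J^2=I_k$. Its
feasible set $\iSt_{A,J}(k,n)$ is the \emph{indefinite Stiefel manifold}
\cite{TS24}. The speed at which a descent method approaches the set $\cS$ of
global minimizers depends on how fast the cost $f$ rises above its minimum
$f_*$. We define the \emph{growth order} at $X_*\in\cS$ as the infimum of all
$d$ such that, for some $c>0$,
\[
f(X)-f_*\ge c\,\dist(X,\cS)^d\quad\text{for all feasible $X$ near $X_*$.}
\]
Order two is the usual setting for linear convergence.

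The classical case is $A=J=I_n$, the orthogonal Procrustes problem
\cite{Sch66}. A singular value decomposition reduces it to $G=I_n$ and
$B=\diag(\sigma_1,\dots,\sigma_n)$ with $\sigma_i\ge0$. Then
$f(X)-f(I_n)=\sum_i\sigma_i\|(X-I_n)\mathbf e_i\|^2$, so the growth is quadratic
in every dimension. Liu, Wu, and So \cite{LWS15} proved the \L{}ojasiewicz
inequality corresponding to order two, and hence linear convergence of line
search methods, for $\tr(X^TM_1XM_2)$ with symmetric $M_1,M_2$ on the orthogonal
Stiefel manifold. For an inhomogeneous quadratic function on a sphere or a
ball, the order can be four but not more \cite{GLCY16,JL19}. In a different
direction, Shu \cite{Shu26} recently proved that \eqref{eq:LS} is NP-hard for
$A=I_n$ and $J=I_{n-1}$. That result relies on the weight $G$: for $G=I_n$, the
problem on any orthogonal Stiefel manifold is solved by a polar decomposition.

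For indefinite $A$ and $J$, Tiep and Son \cite{TS24} proposed a Riemannian
gradient descent method and showed that its accumulation points are critical.
They tested it on \eqref{eq:LS}, in particular on the \emph{$J$-orthogonal
group} $\OJ:=\iSt_{J,J}(n,n)$ \cite{Hig03}, with the metric defined by the
Euclidean Hessian of the cost. Further metrics, retractions, and second-order
methods have been developed in \cite{TAOS25,Sat26,PG26,TS26}. On $\OJ$, He et
al.\ \cite{HYWX24} proved limit-point convergence of block coordinate descent
under a Kurdyka--\L{}ojasiewicz inequality. We are not aware of an earlier
lower bound on the worst-case growth order in this setting.

It is natural to ask whether the guarantee of \cite{TS24} can be supplemented
by a rate, at least for the \emph{nearest matrix problem}
\begin{equation}\label{eq:near}
\min_{X\in\OJ} f(X):=\|X-B\|_F^2,\qquad J=\diag(I_p,-I_m),\quad n=p+m.
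\end{equation}
This looks like the most favorable instance of \eqref{eq:LS}, because both $A$
and the Euclidean Hessian have condition number one. Since $\Or_{-J}=\OJ$, we
assume throughout that $p\ge m$.

\paragraph{Contribution and outline}
We show that, for $m\ge8$, no rate of convergence of the iterates that is valid
for all instances of \eqref{eq:near} can be better than $j^{-1/(d-2)}$, where
\begin{equation}\label{eq:d}
d=2^{\lfloor (m+4)/6\rfloor}.
\end{equation}
Section~\ref{sec:group} establishes a sum of squares identity on $\OJ$. In
section~\ref{sec:embed}, we use it to encode a linear matrix equation on a
product of orthogonal groups exactly as a problem \eqref{eq:near}. In
section~\ref{sec:flat}, a suitable equation yields an isolated global minimizer
of growth order $d$ (Theorem~\ref{thm:flat}). With a suitable $G$, the same
holds for \eqref{eq:LS} whenever $J$ has at least eight eigenvalues of each
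sign (Corollary~\ref{cor:ist}). Section~\ref{sec:rate} gives the exact rate at
this minimizer for the method of \cite{TS24} with parameter $\alpha<1$, from
most nearby initial guesses (Theorem~\ref{thm:rate}). It also gives an
iteration lower bound for all feasible methods with sufficient decrease
(Proposition~\ref{prop:all}). Our matrices $B$ are special, and they have other
nearest matrices besides the flat one. We do not determine the largest possible
growth order; see Remarks~\ref{rem:two} and~\ref{rem:upper}.

\paragraph{Notation}
We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for
the Frobenius norm, which also defines $\dist$. The vectors $\mathbf e_i$ form
the standard basis, and $\Or(r)$ is the orthogonal group. We abbreviate
symmetric positive-definite as spd and use $\preceq$ for the semidefinite
order. A \emph{reflection} is a matrix $I-2uu^T$ with $\|u\|=1$. Both $a=O(b)$
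and $a\lesssim b$ express a bound by a constant multiple of $b$, and
$a\asymp b$ means $a\lesssim b\lesssim a$. These constants may depend on the
instance, including its size.

\section{The $J$-orthogonal group}\label{sec:group}

We partition $X\in\OJ$ conformally with $J$ as
$X=[X_1\ X_2]=\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{smallmatrix}\right]$.
For $Y\in\R^{p\times m}$, $Q\in\Or(p)$, and $V\in\Or(m)$, let
\[
\cH(Y):=\begin{bmatrix}(I+YY^T)^{1/2}&Y\\Y^T&(I+Y^TY)^{1/2}\end{bmatrix},\qquad
\Psi(Q,Y,V):=\begin{bmatrix}Q&0\\0&I\end{bmatrix}\cH(Y)
\begin{bmatrix}I&0\\0&V^T\end{bmatrix}.
\]
The following facts are standard; cf.\ the hyperbolic CS decomposition in
\cite{Hig03}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[i)] The matrix $\cH(Y)$ is spd, both $\cH(Y)$ and $\cH(Y)^{1/2}$ belong to
$\OJ$, and $\|\cH(Y)\|=\|\cH(Y)^{-1}\|=\|Y\|+\sqrt{1+\|Y\|^2}$.
\item[ii)] The map $\Psi:\Or(p)\times\R^{p\times m}\times\Or(m)\to\OJ$ is a
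diffeomorphism.
\item[iii)] For symmetric $N_1,N_2\in\R^{n\times n}$ and $X\in\OJ$,
\[
\tr(X_1^TN_1X_1)+\tr(X_2^TN_2X_2)
=\tfrac12\tr\big(X^T(N_1+N_2)X\big)+\tfrac12\tr\big((N_1-N_2)J\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
i) A singular value decomposition of $Y$ gives an orthogonal similarity that
commutes with $J$. It splits $\cH(Y)$ into an identity matrix and blocks
$\left[\begin{smallmatrix}\cosh\theta&\sinh\theta\\\sinh\theta&\cosh\theta\end{smallmatrix}\right]$,
where $\sinh\theta$ runs over the singular values of $Y$. Such a block has
eigenvalues $\exp(\pm\theta)$, and its square root is obtained by halving
$\theta$.

ii) By i), $\Psi$ maps into $\OJ$. Conversely, every $X\in\OJ$ also satisfies
$XJX^T=J$. With $Y:=X_{21}^T$, we get $X_{11}^TX_{11}=I+YY^T$ and
$X_{22}X_{22}^T=I+Y^TY$. The polar decompositions of $X_{11}$ and $X_{22}$
therefore determine $Q$ and $V$ uniquely and smoothly. Finally,
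$X_{11}^TX_{12}=YX_{22}$ gives $X_{12}=QYV^T$.

iii) This follows from $X_1X_1^T+X_2X_2^T=XX^T$ and $X_1X_1^T-X_2X_2^T=J$.
\end{proof}

Part iii) is where indefiniteness enters. We may put different weights on the
two groups of columns, and only their sum matters.

Next, we construct a quadratic function that forces $Q$ to be block diagonal
and leaves $V$ free. Fix a partition $m=m_1+\dots+m_l$, and let
$\cU:=\Or(m_1)\times\dots\times\Or(m_l)\subset\Or(m)$ be the corresponding group
of block diagonal matrices. Choose distinct $s_1,\dots,s_l\in[1,\frac43]$ and
set
\begin{gather*}
\Sigma:=\diag(s_1I_{m_1},\dots,s_lI_{m_l}),\qquad \Xi:=(I+\Sigma^2)^{1/2},\qquad
S:=\begin{bmatrix}\Sigma\\0\end{bmatrix}\in\R^{p\times m},\\
H:=(I+SS^T)^{1/2}=\diag(\Xi,I_{p-m}),\qquad P:=\diag(0_{m\times m},I_{p-m}).
\end{gather*}

\begin{lemma}\label{lem:sos}
Let
\[
\varphi(X):=\tr(X_{12}^TH^{-1}X_{12})-2\tr(X_{21}H^{-1}S)+\tr(H-H^{-1})
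+\|P(X_{11}-I)\|_F^2.
\]
For $X=\Psi(Q,Y,V)$, it holds that
\begin{equation}\label{eq:sos}
\varphi(X)=\|H^{-1/2}(QY-HQH^{-1}S)\|_F^2+\|H^{-1/2}(HQH^{-1}-Q)\|_F^2
+\|P(X_{11}-I)\|_F^2.
\end{equation}
In particular, $\varphi\ge0$ on $\OJ$, and $\varphi$ vanishes at
$\Psi(\diag(U,I),S,V)$ for all $U\in\cU$ and $V\in\Or(m)$.
\end{lemma}

\begin{proof}
Put $h:=\tr(Q^THQH^{-2})$. Since $H^{-1}SS^TH^{-1}=I-H^{-2}$, the first square
in \eqref{eq:sos} equals
\[
\tr(Y^TQ^TH^{-1}QY)-2\tr(Y^TH^{-1}S)+\tr H-h.
\]
The second square equals $h-\tr H^{-1}$. Adding them and using $X_{12}=QYV^T$
and $X_{21}=Y^T$ gives \eqref{eq:sos}. The last claim holds because
$\diag(U,I)$ commutes with $H$, and $X_{11}=\diag(U\Xi,I)$ at these points.
\end{proof}

The term $h$ is Brockett's function \cite{Bro91}. It is quadratic in $Q$ with
weights on both sides, although $\varphi$ has weights only on the left.

\section{Nearest matrix problems with prescribed solutions}\label{sec:embed}

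Given $C\in\R^{m\times m}$, we consider the equation $\cE(U)=0$ with unknown
$U\in\cU$, where
\[
\cE(U):=(U-I)C+C^T(U-I)^T.
\]
The following proposition transfers both its solutions and its residual to
\eqref{eq:near}.

\begin{proposition}\label{prop:embed}
Let $\|C\|\le\frac12$. There are a matrix $B$ with $\|B\|\le10$ and a smooth map
$\chi:\cU\to\OJ$ such that \eqref{eq:near} has the following properties.
\begin{itemize}
\item[i)] $\|\chi(U)-\chi(U')\|_F\ge\|U-U'\|_F$ for all $U,U'\in\cU$.
\item[ii)] $f(\chi(U))-f_*\le\frac52\|\cE(U)\|_F^2$ for all $U\in\cU$.
\item[iii)] If $X\in\OJ$ and $\rho:=\sqrt{f(X)-f_*}\le1$, then $\|X\|\le10$, and
there is $U\in\cU$ with $X=\chi(U)+O(\rho)$ and $\cE(U)=O(\rho)$.
\end{itemize}
In particular, $\cS=\{\chi(U):U\in\cU,\ \cE(U)=0\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the equation.} For $U\in\cU$, let
$F_U:=U\Sigma+C^T\Sigma^{-1}$. The singular values of $F_U$ lie in
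$[\frac12,\frac{11}6]$. Since $U$ commutes with $\Sigma$,
\begin{equation}\label{eq:gram}
F_UF_U^T-F_IF_I^T=\cE(U).
\end{equation}
Write $F_U=D_UO_U$ with $D_U$ spd and $O_U$ orthogonal, and set
$V_U:=O_I^TO_U$. This matrix depends smoothly on $U$. By \eqref{eq:gram},
$D_U(D_U-D_I)+(D_U-D_I)D_I=\cE(U)$. Taking the inner product with $D_U-D_I$ and
using $D_U,D_I\succeq\frac12I$, we obtain
\begin{equation}\label{eq:VU}
\|F_UV_U^T-F_I\|_F=\|D_U-D_I\|_F\le\|\cE(U)\|_F.
\end{equation}
Define the $p\times m$ matrices
$L:=\left[\begin{smallmatrix}C^T\Sigma^{-1}\Xi^{-1}\\0\end{smallmatrix}\right]$ and
$\hat F:=\left[\begin{smallmatrix}F_I\\0\end{smallmatrix}\right]$. Then
$\|L\|\le1/\sqrt8$, and
\begin{equation}\label{eq:link}
X_{12}+LX_{22}-\hat F=\begin{bmatrix}F_UV^T-F_I\\0\end{bmatrix}
\quad\text{for }X=\Psi(\diag(U,I),S,V).
\end{equation}

\emph{Step 2: the weights.} Let $\Delta:=\frac15(H^{-1}+P)$, so that
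$0\preceq\Delta\preceq\frac25I$. The continuous map
\[
E\longmapsto\big((I+EE^T)^{1/2}-\Delta\big)L
\]
sends $\{E\in\R^{p\times m}:\|E\|\le\frac34\}$ into itself, because
$\frac54\|L\|\le\frac34$. By Brouwer's theorem, it has a fixed point $E$. Put
\[
M:=\cH(E),\qquad T:=M^{1/2},\qquad \Gamma:=(I+EE^T)^{1/2}-\Delta,\qquad
\Lambda:=(I+E^TE)^{1/2}-L^T\Gamma L.
\]
By Lemma~\ref{lem:basic}~i), $\frac12I\preceq M\preceq2I$ and $T\in\OJ$. The
relation $E=\Gamma L$ gives
\begin{equation}\label{eq:LDL}
M-\diag(\Delta,0)=[I\ \ L]^T\,\Gamma\,[I\ \ L]+\diag(0,\Lambda).
\end{equation}
The left-hand side is spd. Hence its leading block $\Gamma$ and the Schur
complement $\Lambda$ are spd. Both have norm at most $\frac54$.

\emph{Step 3: the matrix $B$.} Consider the function
\[
\Phi(X):=\tfrac15\varphi(X)+\|\Gamma^{1/2}(X_{12}+LX_{22}-\hat F)\|_F^2
+\|\Lambda^{1/2}(X_{21}-S^T)\|_F^2.
\]
It is nonnegative on $\OJ$ and vanishes at $\Psi(I,S,I)$. Its quadratic part is
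$\tr(X_1^TN_1X_1)+\tr(X_2^TN_2X_2)$, where
\[
N_1=\diag(\tfrac15P,\Lambda),\qquad
N_2=\diag(\tfrac15H^{-1},0)+[I\ \ L]^T\,\Gamma\,[I\ \ L].
\]
By \eqref{eq:LDL}, $N_1+N_2=M$. Thus Lemma~\ref{lem:basic}~iii) shows that, on
$\OJ$,
\[
\Phi(X)=\tfrac12\|TX\|_F^2-2\tr(B_0^TX)+\text{const},\qquad
B_0:=\begin{bmatrix}\frac15P&\Gamma\hat F\\[2pt]
\frac15S^TH^{-1}+\Lambda S^T&L^T\Gamma\hat F\end{bmatrix}.
\]
We take $B:=2T^{-1}B_0$. The two block columns of $B_0$ have norms at most $2$
and $\frac52$, so $\|B\|\le2\sqrt2\,\sqrt{4+25/4}<10$. The difference
$f(TX)-2\Phi(X)$ is constant on $\OJ$. Since $X\mapsto TX$ is a bijection of
$\OJ$ and $\min\Phi=0$, it follows that
\begin{equation}\label{eq:fPhi}
f(TX)-f_*=2\Phi(X)\quad\text{for all }X\in\OJ.
\end{equation}

\emph{Step 4: the three properties.} Define
$\chi(U):=T\,\Psi(\diag(U,I),S,V_U)$. The leading $m\times m$ block of
$T^{-1}\chi(U)$ is $U\Xi$. Together with $\Xi\succeq\sqrt2I$ and
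$\|T^{-1}\|\le\sqrt2$, this proves i). Property ii) follows from
\eqref{eq:fPhi}, Lemma~\ref{lem:sos}, \eqref{eq:link}, \eqref{eq:VU}, and
$\|\Gamma\|\le\frac54$.

For iii), write $X=T\,\Psi(Q,Y,V)$. By \eqref{eq:fPhi}, each square in
\eqref{eq:sos}, evaluated at $T^{-1}X$, is at most $\frac52\rho^2$. Since
$\|H\|\le\frac53$ and $\|H^{-1}S\|\le\frac45$, the first square gives
$\|Y\|\le\frac43+\sqrt{25/6}<3.4$. Then $\|X\|\le10$ by
Lemma~\ref{lem:basic}~i). The second, first, and third squares give, in this
order,
\[
HQ-QH=O(\rho),\qquad Y=S+O(\rho),\qquad PQ=P+O(\rho).
\]
The diagonal blocks of $H$ are distinct multiples of the identity, so the
off-diagonal blocks of $Q$ are $O(\rho)$. Each diagonal block of $Q$ is then
within $O(\rho)$ of an orthogonal matrix. Hence $Q=\diag(U,I)+O(\rho)$ for some
$U\in\cU$. Now the second term of $\Phi$ and \eqref{eq:link} yield
$F_UV^T=F_I+O(\rho)$. By \eqref{eq:gram}, $\cE(U)=O(\rho)$. By \eqref{eq:VU},
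$F_U(V-V_U)^T=O(\rho)$, that is, $V=V_U+O(\rho)$. Therefore
$X=\chi(U)+O(\rho)$.
\end{proof}

\begin{remark}
The reduction in \cite{Shu26} also combines a term that has many symmetric
optimizers with a term that selects among them. There, the selection is
approximate and the data are stored in $G$. A growth order is destroyed by
arbitrarily small perturbations, so we need the exact identity \eqref{eq:fPhi}.
The fixed point in Step~2 is what allows us to take $G=I_n$.
\end{remark}

\section{A flat minimizer}\label{sec:flat}

The system $t_{i+1}=t_i^2$ for $i<N$, $t_N^2=0$, is the classical source of
exponentially large \L{}ojasiewicz exponents; see, e.g., \cite{Kol99,Stu00}. We
now express it in the form $\cE(U)=0$, with each $t_i$ parametrizing a
reflection of $\R^3$.

Let $m\ge8$, $N:=\lfloor(m-2)/6\rfloor$, and $r:=3N+1$. Then $2r\le m$, and the
number in \eqref{eq:d} is $d=2^{N+1}\ge4$. We split $u\in\R^r$ into blocks
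$u_i=(\xi_i,\eta_i,\zeta_i)\in\R^3$ for $i\le N$ and a scalar block
$u_{N+1}=\xi_{N+1}$. With $\eta_{N+1}:=0$, define a symmetric block tridiagonal
matrix $\Theta=(\Theta_{ij})$ by
\[
u^T\Theta u=2\sum_{i=1}^N\big(\xi_i\zeta_i-\eta_i^2+\zeta_i\xi_{i+1}-\xi_i\eta_{i+1}\big).
\]
Thus, for $i\le N$,
\begin{equation}\label{eq:blocks}
u_i^T\Theta_{ii}u_i=2(\xi_i\zeta_i-\eta_i^2),\qquad
u_i^T\Theta_{i,i+1}u_{i+1}=\zeta_i\xi_{i+1}-\xi_i\eta_{i+1}.
\end{equation}
The absolute row sums of $\Theta$ are at most $3$. Hence
$K:=(I+\frac14\Theta)^{1/2}$ is spd, with $\|K\|^2\le\frac74$ and
$\|K^{-1}\|\le2$. We apply Proposition~\ref{prop:embed} to
\begin{equation}\label{eq:data}
\cU=\Or(3)^N\times\Or(1)\times\Or(r)\times\Or(1)^{m-2r},\qquad
C=\frac14\begin{bmatrix}0&K&0\\-K^{-1}&0&0\\0&0&I_{m-2r}\end{bmatrix}.
\end{equation}

\begin{proposition}\label{prop:curve}
For the matrix $B$ obtained from \eqref{eq:data}, there is a smooth curve
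$\cX:[-\frac12,\frac12]\to\OJ$ such that:
\begin{itemize}
\item[i)] $f(\cX(t))-f_*\le8t^d$; in particular, $X_*:=\cX(0)\in\cS$.
\item[ii)] $\dist(\cX(t),\cS)\ge2|t|$; in particular, $\dot\cX(0)\ne0$.
\item[iii)] For every $X\in\OJ$ near $X_*$, there is $t$ with
$\|X-\cX(t)\|_F+t^{d/2}\lesssim\sqrt{f(X)-f_*}$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $U=\diag(R,R',R'')$ conformally with $C$, where
$R=\diag(R_1,\dots,R_{N+1})$. Set
\[
W_R:=I+K(R-I)K,\qquad \cG(R):=(R-I)^T\Theta(R-I).
\]
The only possibly nonzero blocks of $\cE(U)$ are
\begin{equation}\label{eq:Eblocks}
\cE(U)_{12}=\cE(U)_{21}^T=\tfrac14K^{-1}\big(W_R-(R')^T\big),\qquad
\cE(U)_{33}=\tfrac12(R''-I).
\end{equation}
The orthogonality of $R$ means $(R-I)+(R-I)^T=-(R-I)^T(R-I)$, whence
\begin{equation}\label{eq:WW}
W_R^TW_R-I=K(R-I)^T(K^2-I)(R-I)K=\tfrac14K\cG(R)K.
\end{equation}
If all blocks are reflections, $R_i=I-2u_iu_i^T$, then
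\begin{equation}\label{eq:Gblocks}
\cG(R)_{ij}=4\,(u_i^T\Theta_{ij}u_j)\,u_iu_j^T.
\end{equation}

i) For $i\le N$, let $t_i:=t^{2^{i-1}}$, and let $u_i(t)$ be the vector
$(1,t_i,t_i^2)$ scaled to unit length. Let $u_{N+1}(t):=1$, and let $R(t)$
consist of the corresponding reflections. All expressions in \eqref{eq:blocks}
vanish, except for $u_N^T\Theta_{N,N+1}u_{N+1}=\zeta_N\in[0,t^{d/2}]$. By
\eqref{eq:WW} and \eqref{eq:Gblocks},
\[
\|W_{R(t)}^TW_{R(t)}-I\|_F\le\tfrac74\sqrt2\,t^{d/2}<1.
\]
So $W_{R(t)}$ is nonsingular, and its orthogonal polar factor $R'(t)^T$ is
smooth in $t$. Applying $|\sigma-1|\le|\sigma^2-1|$ to the singular values gives
\begin{equation}\label{eq:polar}
\|W_{R(t)}-R'(t)^T\|_F\le\tfrac74\sqrt2\,t^{d/2}.
\end{equation}
Put $U(t):=\diag(R(t),R'(t),I)$ and $\cX(t):=\chi(U(t))$. By \eqref{eq:Eblocks},
$\|\cE(U(t))\|_F\le\frac74t^{d/2}$. Proposition~\ref{prop:embed}~ii) gives the
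claim, as $\frac52\cdot\frac{49}{16}<8$.

ii) Let $\cE(U)=0$. Then $W_R$ is orthogonal, so $\cG(R)=0$. For $i\le N$, the
nondegenerate form $\Theta_{ii}$ on $\R^3$ thus vanishes on the range of
$R_i-I$, and this range has dimension at most one. Therefore each $R_i$,
including $R_{N+1}$, is the identity or a reflection.

If some $R_i$ is the identity, then $\|R_i(t)-R_i\|_F=2$. Otherwise, all
expressions in \eqref{eq:blocks} vanish by \eqref{eq:Gblocks}. In that case,
$\xi_{i+1}\ne0$ and $\eta_{i+1}=0$ imply $\zeta_i=0$, then $\eta_i=0$, and then
$\xi_i=\pm1$. Downward induction from $i=N$ yields $R=R(0)$, and so
\[
\|R_1(t)-R_1\|_F^2=\frac{8(t^2+t^4)}{1+t^2+t^4}\ge4t^2.
\]
In both cases $\|U(t)-U\|_F\ge2|t|$, and Proposition~\ref{prop:embed}~i) applies.

iii) Let $\rho:=\sqrt{f(X)-f_*}$ and take $U$ from
Proposition~\ref{prop:embed}~iii). By part i) of that proposition, $U$ is near
$U(0)$. Hence $R''=I$ and $R_{N+1}=-1$. From \eqref{eq:Eblocks} and
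\eqref{eq:WW},
\begin{equation}\label{eq:approx}
(R')^T=W_R+O(\rho),\qquad \cG(R)=O(\rho).
\end{equation}
For $i\le N$, the block $R_i\in\Or(3)$ is near $\diag(-1,1,1)$. It has a unit
eigenvector $u_i=(\xi_i,\eta_i,\zeta_i)$ near $\mathbf e_1$ with eigenvalue $-1$,
and it rotates the plane $u_i^\perp$ by a small angle $\theta_i$. Let $v_i$ be
the component of $\Theta_{ii}u_i$ in $u_i^\perp$. It is near
$\Theta_{ii}\mathbf e_1=\mathbf e_3$. The component of
$\cG(R)_{ii}u_i=-2(R_i-I)^T\Theta_{ii}u_i$ in $u_i^\perp$ has length
$4|\sin(\theta_i/2)|\,\|v_i\|$. Hence $\theta_i=O(\rho)$ and
$R_i=I-2u_iu_i^T+O(\rho)$.

With $u_{N+1}:=1$, we also have
$4u_i^T\Theta_{ij}u_j=u_i^T\cG(R)_{ij}u_j=O(\rho)$. In view of
\eqref{eq:blocks}, this means
\[
\frac{\zeta_i}{\xi_i}=\Big(\frac{\eta_i}{\xi_i}\Big)^2+O(\rho),\qquad
\frac{\eta_{i+1}}{\xi_{i+1}}=\frac{\zeta_i}{\xi_i}+O(\rho),\qquad i=1,\dots,N.
\]
Take $t:=\eta_1/\xi_1$. Induction gives $u_i=u_i(t)+O(\rho)$ for $i\le N$, and
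$\eta_{N+1}=0$ gives $t^{d/2}=O(\rho)$. Thus $R=R(t)+O(\rho)$. By
\eqref{eq:approx} and \eqref{eq:polar}, also $R'=R'(t)+O(\rho)$. Since $\chi$ is
smooth, $X=\cX(t)+O(\rho)$.
\end{proof}

These properties determine the cost near $X_*$ up to a change of coordinates.

\begin{theorem}\label{thm:flat}
Let $p\ge m\ge8$, and let $d$ be given by \eqref{eq:d}. There are a matrix $B$
with $\|B\|\le10$, a global minimizer $X_*$ of \eqref{eq:near}, and smooth local
coordinates $z=(y,t)$ on $\OJ$, centered at $X_*$ and with $t$ scalar, in which
\begin{equation}\label{eq:normal}
f-f_*=\|y\|^2+t^d.
\end{equation}
In particular, $X_*$ is an isolated minimizer of growth order $d$.
\end{theorem}

\begin{proof}
Since $\dot\cX(0)\ne0$, there are coordinates $(y,t)$ in which $\cX(t)=(0,t)$.
Write $\phi:=f-f_*$. By Proposition~\ref{prop:curve}~iii), for each $(y,t)$ near
the origin there is $t'$ with
$\|y\|+|t-t'|+(t')^{d/2}\lesssim\sqrt{\phi(y,t)}$. Hence
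\begin{equation}\label{eq:lower}
\|y\|^2+t^d\lesssim\phi(y,t).
\end{equation}
In particular, the Hessian of $\phi$ with respect to $y$ is spd at the origin.
By the Morse lemma with parameters \cite[Appendix~C.6]{Hor85}, a smooth
$t$-dependent change of $y$ brings $\phi$ to the form $\|y\|^2+\psi(t)$. Here
$\psi$ is smooth, and $\psi(t)$ is the minimum of $\phi(\cdot,t)$ near the
origin. By \eqref{eq:lower} and Proposition~\ref{prop:curve}~i),
$\psi(t)\asymp t^d$. Taylor's theorem gives $\psi(t)=t^d\psi_0(t)$ with $\psi_0$
smooth and positive. It remains to replace $t$ by $t\,\psi_0(t)^{1/d}$.
\end{proof}

If a weight $G$ is allowed, the result extends to rectangular variables.

\begin{corollary}\label{cor:ist}
Let $\iSt_{A,J}(k,n)$ be nonempty. Let $m$ be the smaller of the numbers of
positive and negative eigenvalues of $J$, and assume $m\ge8$. Then there are a
nonsingular $G$ and a matrix $B$ such that the cost in \eqref{eq:LS} has the form
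\eqref{eq:normal} near one of its global minimizers, with $d$ as in \eqref{eq:d}.
\end{corollary}

\begin{proof}
We may change the signs of both $A$ and $J$. We may also multiply $X$ by a
nonsingular matrix on the left and an orthogonal matrix on the right, since this
preserves the class \eqref{eq:LS}. By Sylvester's law of inertia, we can thus
assume that $J=\diag(I_p,-I_m)$ and $A=\diag(J,J')$ with a signature matrix $J'$.
Let $f$ be the cost on $\OJ$ from Proposition~\ref{prop:curve}, viewed as a
function on $\R^{k\times k}$. For
$X=\left[\begin{smallmatrix}X'\\X''\end{smallmatrix}\right]$ and $\omega>0$, the
function $\tilde f(X):=f(X')+\omega\|X''\|_F^2$ is of the form \eqref{eq:LS}.

Consider the compact set of feasible $X$ with $f(X')\le f_*+1$ and
$\|X''\|_F\le\frac12$. On it, the matrix $W:=J(X')^TJX'=I-J(X'')^TJ'X''$
satisfies $W^TJ=JW$ and $\|W-I\|\le\frac14$. Hence $\pi(X):=X'W^{-1/2}$, defined
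by the binomial series, lies in $\OJ$, and $\pi(X)=X'+O(\|X''\|_F^2)$. For large
$\omega$, this compact set contains all feasible $X$ with
$\tilde f(X)\le f_*+1$, and on it
\[
\tilde f(X)\ge f(\pi(X))+\|X''\|_F^2.
\]
So $\min\tilde f=f_*$, and the regular curve
$\left[\begin{smallmatrix}\cX(t)\\0\end{smallmatrix}\right]$ inherits properties
i) and iii) of Proposition~\ref{prop:curve}. The proof of Theorem~\ref{thm:flat}
uses nothing else.
\end{proof}

\begin{remark}\label{rem:two}
The instance \eqref{eq:data} has further minimizers, in which some $R_i$ equals
$I$. At the price of a smaller order, the flat minimizer can be made the only
one in its connected component of $\OJ$. Let $N\ge2$ be even and $m=(N+1)^2$. On
$\R^{N+1}$, define
\[
x^T\Theta_ix:=x_i^2-x_0x_{i+1},\qquad i=1,\dots,N,\qquad x_{N+1}:=0,
\]
and let $K_i:=(I+\frac14\Theta_i)^{1/2}$. Take $\cU=\Or(N+1)^{N+1}$, with blocks
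indexed by $0,\dots,N$. Let the only nonzero blocks of $C$ be
$C_{0i}=\epsilon K_i$ and $C_{i0}=-\epsilon K_i^{-1}$, with a small $\epsilon>0$.

As in \eqref{eq:Eblocks} and \eqref{eq:WW}, $\cE(U)=0$ holds if and only if
$U_i^T=I+K_i(U_0-I)K_i$ for all $i\ge1$ and all the forms vanish on the range of
$U_0-I$. Their common zero set is the $x_0$-axis. So there are exactly two
nearest matrices. One has $U=I$, and the other has $N+1$ reflections as blocks.
The determinants of these $U$ differ, so the two minimizers lie in different
components by Lemma~\ref{lem:basic}~ii). Now let $U_0(t)$ be the reflection along
$(1,t_1,\dots,t_N)$. The argument of Proposition~\ref{prop:curve}~i), together
with Proposition~\ref{prop:embed}~i), shows that the second minimizer has growth
order at least $2^{N+1}=2^{\sqrt m}$.
\end{remark}

\begin{remark}\label{rem:upper}
Kurdyka and Spodzieja \cite{KS14} proved that a polynomial map $F$ of degree $D$
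on $\R^\nu$ satisfies
$\dist(x,F^{-1}(0))^{D(6D-3)^{\nu-1}}\lesssim\|F(x)\|$ near each of its zeros.
We apply this to $F=(X^TJX-J,\,f-f_*)$. For $p=m\ge8$, the largest growth order
in \eqref{eq:near} then lies between $2^{\lfloor(n+8)/12\rfloor}$ and
$2\cdot9^{n^2-1}$.
\end{remark}

\section{Lower bounds for descent methods}\label{sec:rate}

We first recall the method of \cite[sect.~5]{TS24}, which uses the nonmonotone
line search of Zhang and Hager \cite{ZH04}. Fix a smooth Riemannian metric
$\mathrm g$ and a smooth retraction $\mathcal R$, defined at least near the zero
section. Fix also $\beta,\delta\in(0,1)$, $\alpha\in[0,1)$, and
$0<\gamma_{\min}\le\gamma_{\max}$. Given $X_0$, set $c_0=f(X_0)$ and $q_0=1$. In
this section, $X_j$ denotes the $j$th iterate. Step $j$ is as follows.
\begin{enumerate}
\item Set $Z_j=-\grad f(X_j)$ and choose $\gamma_j\in[\gamma_{\min},\gamma_{\max}]$.
\item Let $\tau_j$ be the first of $\gamma_j,\gamma_j\delta,\gamma_j\delta^2,\dots$
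for which $X_{j+1}:=\mathcal R_{X_j}(\tau_jZ_j)$ is defined and
$f(X_{j+1})\le c_j-\beta\tau_j\,\mathrm g(Z_j,Z_j)$.
\item Set $q_{j+1}=\alpha q_j+1$ and $c_{j+1}=c_j-(c_j-f(X_{j+1}))/q_{j+1}$.
\end{enumerate}
In \cite{TS24}, $\gamma_j$ is a clipped Barzilai--Borwein step and $\mathcal R$
is the Cayley retraction. The value $\alpha=1$ is also admitted there, while the
experiments use $\alpha=0.85$. Our analysis covers every rule for $\gamma_j$.
Since $1\le q_j\le1/(1-\alpha)$, we have $f(X_j)\le c_j$ and
\begin{equation}\label{eq:ZH}
c_j-c_{j+1}\ge(1-\alpha)\big(c_j-f(X_{j+1})\big)
\ge(1-\alpha)\beta\tau_j\,\mathrm g(Z_j,Z_j).
\end{equation}

\begin{theorem}\label{thm:rate}
Let $f$, $X_*$, and the coordinates $z$ be as in Theorem~\ref{thm:flat} or
Corollary~\ref{cor:ist}. There are a neighborhood of $X_*$, a nonzero linear
functional $\lambda$, and a constant $\kappa>0$ with the following properties.
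For every $X_0$ in the neighborhood, the iterates converge to $X_*$. If, in
addition, the coordinates $z_0$ of $X_0$ satisfy
\begin{equation}\label{eq:generic}
|\lambda(z_0)|>\kappa\|z_0\|^2,
\end{equation}
then, as $j\to\infty$,
\[
\|X_j-X_*\|_F\asymp j^{-1/(d-2)},\qquad f(X_j)-f_*\asymp j^{-d/(d-2)}.
\]
The points violating \eqref{eq:generic} fill a fraction $O(\varrho)$ of the ball
$\|z\|\le\varrho$ as $\varrho\to0$.
\end{theorem}

\begin{proof}
The last claim holds because these points lie in a slab of width
$O(\varrho^2)$. Put
\[
\phi(z):=\|y\|^2+t^d,\qquad e_j:=c_j-f_*,\qquad b_j:=e_j-e_{j+1},\qquad
\mu:=1-2/d.
\]
The neighborhood is the part of the chart where $\phi\le\epsilon$, for a small
$\epsilon\in(0,1)$. The implied constants in Steps 1--4 are independent of $j$,
$X_0$, and $\epsilon$.

\emph{Step 1: basic estimates.} Let $\Pi(z)$ be the inverse of the matrix of
$\mathrm g$ in the chart. If $\epsilon$ is small, then for $\phi(z)\le\epsilon$
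and $0<\tau\le\gamma_{\max}$ the trial point is defined, lies in the chart, and
has coordinates
\begin{equation}\label{eq:step}
z^+=z-\tau\,\Pi(z)\nabla\phi(z)+O\big(\tau^2\|\nabla\phi(z)\|^2\big).
\end{equation}
As $\phi(z_j)\le e_j\le e_0$, all iterates $z_j=(y_j,t_j)$ stay in the
neighborhood. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\phi(z^+)=\phi(z)-\tau\,\nabla\phi(z)^T\Pi(z)\nabla\phi(z)
+O\big(\tau^2\|\nabla\phi(z)\|^2\big).
\end{equation}
So every $\tau$ below a fixed positive threshold is accepted, and $\tau_j$ is
bounded away from zero. From \eqref{eq:step} and \eqref{eq:ZH}, we get
\begin{equation}\label{eq:a}
\|z_{j+1}-z_j\|\lesssim\|\nabla\phi(z_j)\|\lesssim\sqrt{b_j}\le\sqrt{e_j}.
\end{equation}
Now write $e_j=(c_j-f(X_{j+1}))+\phi(z_{j+1})$. Using \eqref{eq:ZH},
\eqref{eq:taylor}, \eqref{eq:a}, and $\|y_j\|\le\|\nabla\phi(z_j)\|$, we obtain
\begin{equation}\label{eq:b}
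0\le e_j-t_j^d\lesssim b_j.
\end{equation}
Hence there is a constant $\vartheta\in[\frac23,1)$ such that
\begin{equation}\label{eq:c}
e_j\ge2t_j^d\quad\Longrightarrow\quad e_{j+1}\le\vartheta e_j.
\end{equation}

\emph{Step 2: the upper bound.} This is the usual \L{}ojasiewicz argument; cf.\
\cite{AB09}. By \eqref{eq:a}, $(t_j^d)^{1+\mu}=t_j^{2d-2}\lesssim b_j$. With
\eqref{eq:b} and $b_j\le1$, this gives $e_j^{1+\mu}\lesssim b_j$. As long as
$e_{j+1}>0$, the convexity of $x\mapsto x^{-\mu}$ yields
\begin{equation}\label{eq:convex}
e_{j+1}^{-\mu}-e_j^{-\mu}\ge\mu\,b_j\,e_j^{-1-\mu},
\end{equation}
and the right-hand side is bounded away from zero. Therefore
$\phi(z_j)\le e_j\lesssim j^{-d/(d-2)}$ and $\|z_j\|\lesssim j^{-1/(d-2)}$.

\emph{Step 3: the initial phase.} Call an index $j$ \emph{settled} if
$e_j\le3t_j^d$, and let $j_0\le\infty$ be the first settled index. By
\eqref{eq:c}, $e_j\le\vartheta^je_0\le\vartheta^j\|z_0\|^2$ for $j\le j_0$.
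Together with \eqref{eq:a}, this shows that
\[
\sum_{j<j_0}\sqrt{e_j}\lesssim\|z_0\|,\qquad
\|z_j\|\lesssim\|z_0\|\quad\text{for }j\le j_0.
\]
Let $\lambda\ne0$ vanish on the image under $\Pi(0)$ of the hyperplane $t=0$.
Since $\nabla\phi=(2y,\,d\,t^{d-1})$ and $\|\nabla\phi(z)\|\lesssim\|z\|$,
formula \eqref{eq:step} gives
\[
|\lambda(z_{j+1}-z_j)|\lesssim|t_j|^{d-1}+\|z_j\|\,\|\nabla\phi(z_j)\|
\lesssim\|z_j\|\sqrt{e_j}.
\]
The last estimate uses $d-2\ge d/2$. After summation, there is a constant
$\kappa$ with $|\lambda(z_j)-\lambda(z_0)|\le\kappa\|z_0\|^2$ for $j\le j_0$.
Under \eqref{eq:generic}, these $z_j$ are thus bounded away from zero. Since
$z_j\to0$, the index $j_0$ is finite, and $0<\phi(z_{j_0})\le3t_{j_0}^d$.

\emph{Step 4: the slow phase.} Let $j$ be settled with $t_j\ne0$. By
\eqref{eq:a}, $|t_{j+1}-t_j|\lesssim t_j^{d/2}\le t_j^2$. If $\epsilon$ is small
enough, this implies $t_{j+1}^d\ge\vartheta t_j^d>0$. Moreover,
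$e_{j+1}\le3\vartheta t_j^d$. Indeed, this follows from \eqref{eq:c} if
$e_j\ge2t_j^d$, and from $\vartheta\ge\frac23$ otherwise. So $j+1$ is settled as
well. By induction,
\[
0<t_j^d\le e_j\le3t_j^d\quad\text{and}\quad t_{j+1}^d\ge\vartheta t_j^d
\qquad\text{for all }j\ge j_0.
\]
Put $w_j:=|t_j|^{2-d}$. The mean value theorem, \eqref{eq:a}, and
\eqref{eq:convex} give
\[
|w_{j+1}-w_j|\lesssim|t_j|^{1-d}\sqrt{b_j}
\lesssim\big(b_j\,e_j^{-1-\mu}\big)^{1/2}
\lesssim\big(e_{j+1}^{-\mu}-e_j^{-\mu}\big)^{1/2}.
\]
We sum these estimates and apply the Cauchy--Schwarz inequality. Since
$e_j^{-\mu}\le w_j$, the result is $w_j\le w_{j_0}+\kappa_1\sqrt{j\,w_j}$ for
some constant $\kappa_1$. Hence $w_j\le2w_{j_0}+\kappa_1^2j$. Both lower bounds
follow, because $\|z_j\|\ge|t_j|$ and $\phi(z_j)\ge t_j^d$.
\end{proof}

Thus no choice of metric or retraction improves the exponent. Our last result
uses no information about the search direction, and its constants do not depend
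on $n$.

\begin{proposition}\label{prop:all}
Let $B$ and $\cX$ be as in Proposition~\ref{prop:curve}, let
$0<\varepsilon\le\frac12$, and let $X_0=\cX(\varepsilon)$.
\begin{itemize}
\item[i)] Suppose that $X_j\in\OJ$ and numbers $c_j\ge f_*$, with $c_0=f(X_0)$,
satisfy
\begin{equation}\label{eq:decrease}
c_j-c_{j+1}\ge a\,\|X_{j+1}-X_j\|_F^\sigma,\qquad j\ge0,
\end{equation}
for some $a>0$ and $\sigma>1$. Then $\dist(X_j,\cS)\le\varepsilon$ implies
$j^{\sigma-1}\ge\frac a8\,\varepsilon^{-(d-\sigma)}$.
\item[ii)] The method above, with the Euclidean metric and the Cayley retraction,
satisfies \eqref{eq:decrease} with $\sigma=2$ and
$a=10^{-9}(1-\alpha)\beta/\gamma_{\max}$.
\end{itemize}
\end{proposition}

\begin{proof}
i) By Proposition~\ref{prop:curve}, $\dist(X_0,\cS)\ge2\varepsilon$ and
$c_0-f_*\le8\varepsilon^d$. H\"older's inequality gives
\[
\varepsilon^\sigma\le\Big(\sum_{i<j}\|X_{i+1}-X_i\|_F\Big)^\sigma
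\le j^{\sigma-1}\sum_{i<j}\|X_{i+1}-X_i\|_F^\sigma
\le\frac{8\varepsilon^d}{a}\,j^{\sigma-1}.
\]

ii) On $\OJ$, the Cayley retraction $X^+=\mathcal R_X(Z)$ of
\cite[sect.~4]{TS24} is determined by
\[
X^+-X=\tfrac12S_{X,Z}J(X+X^+),\qquad S_{X,Z}=XJZ^TJXJX^T-XJZ^T+ZJX^T.
\]
All iterates satisfy $f(X_j)-f_*\le8\varepsilon^d\le1$, so $\|X_j\|\le10$ by
Proposition~\ref{prop:embed}~iii). Hence
$\|X_{j+1}-X_j\|_F\le10\,(10^3+20)\,\tau_j\|Z_j\|_F$. The claim follows from
\eqref{eq:ZH} and $\tau_j\le\gamma_{\max}$.
\end{proof}

Condition \eqref{eq:decrease} with $\sigma=3$ is the type of decrease enforced
by Newton's method with cubic regularization \cite{ABBC21}. The obstruction is
therefore not limited to first-order methods.

As an illustration, let $p=m=50$, so that $d=512$. The rate in
Theorem~\ref{thm:rate} is $j^{-1/510}$. Take the parameters used in
\cite[sect.~6]{TS24}, namely $\alpha=0.85$, $\beta=10^{-4}$, and
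$\gamma_{\max}=10^5$, with the Euclidean metric and the Cayley retraction. By
Proposition~\ref{prop:all}, the method started at $\cX(\frac12)$ needs more than
$10^{133}$ iterations, in exact arithmetic, to come within distance $\frac12$ of
any nearest matrix.

\section{Conclusion}

We showed that the nearest $J$-orthogonal matrix problem can have an isolated
global minimizer whose growth order is exponential in $\min(p,m)$, whereas the
growth on the orthogonal group is always quadratic. Consequently, the
convergence result of \cite{TS24} cannot be strengthened to a rate
$O(j^{-1/\mathrm{poly}(n)})$ for the iterates, even for this cost function and
whichever metric and retraction are used.

These are worst-case statements about convergence to a solution. They do not
preclude fast convergence for typical data, or a small gradient after few steps.
We leave open whether the logarithm of the largest growth order is linear in $n$
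for $p=m$, and whether exponential orders occur when the nearest matrix is unique
in the whole group.

\end{document}
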